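# Doubly Exponential Sample Sizes in Identification and Order Estimation for Finite-State Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kieffer proved that an ergodic source outside a constrained finite-state model class lies at positive divergence-rate distance from it, and deduced strongly consistent rules for identification and order estimation. We determine how small this distance can be for sources with rational transition probabilities. For all large $j$ and all $q\ge j^{10}$, we construct an ergodic binary source with $j+1$ states whose transition probabilities have denominators at most $q$. It has no $j$-state model, yet its distance from the $j$-state class is at most $q^{-2^{cj^2}}$. A rule that seldom rejects true $j$-state sources therefore needs $q^{2^{cj^2}}$ samples to detect the extra state. For a fixed alphabet we prove converse bounds of the same form, which differ only in the constant. The converse bound on sample size is attained by Kieffer's order estimator.

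**Index Terms**—Finite-state sources, order estimation, divergence-rate distance, sample complexity, positive realization.

## I. INTRODUCTION

Suppose that we observe a stationary ergodic source on a fixed finite alphabet and want to know how many hidden states are needed to generate it. Kieffer [8] gave code-based rules that, with probability one, answer correctly from some sample size on. They rest on his theorem that an ergodic source outside the class $F_j$ of $j$-state models has positive divergence-rate distance from $F_j$.

That theorem supplies no numerical bound. None can hold for all sources, because real parameters can be moved arbitrarily close to a smaller model. We therefore ask for the best bound when the transition probabilities are fractions with denominators at most $q$.

### A. Identification Problems

Here the task is to decide whether the source belongs to $F_j$. We show that the least positive distance from $F_j$ to a rational source with $j+1$ states is
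$$q^{-2^{\Theta(j^2)}}$$
when $j$ is large and $q\ge j^{10}$. The second exponent has the order of the number of model parameters. The example is binary, so the effect does not come from a growing alphabet.

Huang *et al.* [6] showed that generic hidden Markov processes can be realized efficiently, and described exponentially hard cases based on parity. Sharan *et al.* [11] gave families whose parameters cannot be learned from polynomially many samples. On the algebraic side, minimal models may need irrational probabilities [1], nonnegative matrix factorization can encode arbitrary bounded systems of polynomial equations [12], and certain identifiability questions for hidden Markov models are hard for the existential theory of the reals [15].

These algebraic results suggest that very small distances can occur. However, an encoding that spends new states on each arithmetic operation performs only $O(j)$ operations. Our construction performs $\Omega(j^2)$ successive squarings with $j$ states and two letters.

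### B. Order Estimation Problems

Here the task is to find the least $j$ for which the source belongs to $F_j$. Work since [8] has addressed penalties and error exponents for hidden Markov models [3], [9], and minimal penalties for mixtures [4]. Those results are asymptotic for a fixed source. We know of no earlier doubly exponential lower bound on the sample size needed to find the order.

We prove such a bound for every estimator whose probability of overestimation is uniformly small. We also prove that Kieffer's estimator, which has this property, meets the bound up to the constant in the second exponent.

Section II states the results. Section III constructs the matrix inequalities behind the example, and Section IV proves a separation bound in the opposite direction. The theorems are proved in Section V.

## II. STATEMENT OF PRINCIPAL RESULTS

### A. Generic Notations

The alphabet $A$ is finite and contains $0$ and $1$. Logarithms have base two, and ergodic sources are understood to be stationary. We write $X^n$ for the first $n$ source outputs and $\mu(x)$ for the probability that the output begins with the string $x$.

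Inequalities between matrices are entrywise. The symbols $\mathbf 1$ and $J$ denote a column and a square matrix of ones.

### B. Finite-State Model Classes

A *$j$-state transition function* is a family $(T_a)_{a\in A}$ of nonnegative $j\times j$ matrices whose sum is stochastic. The entry $T_a(u,v)$ is the probability of emitting $a$ and moving to state $v$ from state $u$. Put $T_x=T_{x_1}\cdots T_{x_n}$.

As in [8], $F_j$ consists of the output distributions of all such functions, with an arbitrary joint law for the first symbol and state. It contains every measure of the form
$$\mu(x)=\pi T_x\mathbf 1,\tag{2.1}$$
where $\pi$ is a probability vector. Every stationary member has this form, as one sees by summing out the first symbol. The *order* $\operatorname{ord}(\mu)$ is the least $j$ with $\mu\in F_j$.

Let $\mathcal R(k,q)$ be the set of sources (2.1) with $k$ states such that

1. every entry of every $T_a$ is a fraction with denominator at most $q$;
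2. $\pi$ is the unique stationary distribution of $\sum_aT_a$.

These sources are ergodic.

### C. Codes and Divergence-Rate Distance

Let $\tau_j(x)=\sup_{\nu\in F_j}\nu(x)$. The *divergence-rate distance* is
$$D(\mu\|F_j)=\lim_{n\to\infty}\frac1n\inf_\lambda\sum_{x\in A^n}\mu(x)\log\frac{\mu(x)}{\lambda(x)},$$
where $\lambda$ ranges over mixtures of members of $F_j$. We use two known facts.

**Fact 1** [8, Lemma A.1]: For each $n\ge2$, some such mixture satisfies $\tau_j(x)\le j|A|\,n^{j^2|A|}\lambda(x)$ for all $x\in A^n$.

**Fact 2** [8, Propositions 1–3, with the Shannon–McMillan–Breiman theorem]: If $\mu$ is ergodic, then $n^{-1}\log\bigl(\mu(X^n)/\tau_j(X^n)\bigr)$ tends to $D(\mu\|F_j)$ almost surely. This limit is positive if $\mu\notin F_j$.

The penalty constants $\kappa_i=8^i|A|$ meet the requirements of [8, Theorem 2]. The resulting codeword lengths are
$$L_i(x)=1+\Bigl\lceil-\log\frac{\tau_i(x)}{\sum_{y\in A^n}\tau_i(y)}\Bigr\rceil+\lceil\kappa_i\log n\rceil,\qquad x\in A^n.$$
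Kieffer's estimator $\hat k_n$ is the least $i$ that minimizes $L_i(X^n)$.

### D. A Lower Bound for Identification

**Theorem 1:** There are absolute constants $c>0$ and $j_0$ with the following property. Let $j\ge j_0$ and $q\ge j^{10}$, and put $\epsilon=q^{-2^{cj^2}}$. Then there are a binary source $\mu\in\mathcal R(j+1,q)$ of order $j+1$ and an ergodic source $\nu\in F_j$ such that
$$\mu(x)\le2^{\epsilon n}\nu(x),\qquad x\in A^n,\ n\ge1.\tag{2.2}$$
Consequently:

a) $0<D(\mu\|F_j)\le\epsilon$.

b) If $n\le1/\epsilon$, any test based on $X^n$ that rejects $F_j$ with probability at most $1/4$ under $\nu$ rejects it with probability at most $1/2$ under $\mu$.

**Discussion:** Part b) applies to all tests, whether or not they use codes. With $q=j^{10}$, each transition probability of $\mu$ is specified by $O(\log j)$ bits. The source also has a representation (2.1) by real $j\times j$ matrices, so the rank of the array $(\mu(xy))_{x,y}$ does not reveal the extra state. The constant $c$ that we obtain is small, and we have not tried to optimize it.

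### E. A Matching Bound for Order Estimation

Call an order estimator *cautious* if, for every $j$ and every ergodic source in $F_j$, it exceeds $j$ with probability at most $1/4$.

**Theorem 2:** The estimator $\hat k_n$ is cautious for every $n\ge2$. There is a constant $C$, depending only on $|A|$, such that the following hold for all $k,q\ge2$ and $\mu\in\mathcal R(k,q)$.

a) If $j<\operatorname{ord}(\mu)$, then $D(\mu\|F_j)\ge q^{-2^{Ck^2}}$.

b) If $n\ge q^{2^{Ck^2}}$, then $\Pr[\hat k_n\ne\operatorname{ord}(\mu)]\le2n^{-2}$.

Let $n^*(k,q)$ be the least sample size at which some cautious estimator is correct with probability greater than $1/2$ for every source in $\mathcal R(k,q)$. The two theorems give the following.

**Corollary:** For a fixed alphabet, all large $k$, and all $q\ge k^{10}$,
$$n^*(k,q)=q^{2^{\Theta(k^2)}}.$$

**Discussion:** Cautiousness excludes estimators that treat the finite set $\mathcal R(k,q)$ as a complete list of possible sources. Without it, (2.2) still shows that every estimator errs with probability at least $1/3$ under $\mu$ or under $\nu$ whenever $n\le1/\epsilon$.

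## III. INVESTIGATIONS INTO MATRIX INEQUALITIES

Fix integers $N,\omega\ge2$, and put
$$\eta=\omega^{-(1+2^N)^N}\le\omega^{-2^{N^2}}.$$
All implied constants in this section are absolute.

### A. Repeated Squaring Inside Matrix Products

Repeated squaring is a standard way to produce extreme solutions of polynomial inequalities, as in Khachiyan's example (see [10]). We need to fit $N^2$ squarings into a bounded number of products of matrices of size $O(N)$. To do so, we make one term dominate each relevant entry of a product. This device resembles Strassen's degeneration of matrix multiplication into independent scalar products [13]. Here each product must also feed the next.

Call a family of inequalities in unknown square matrices $Y_\alpha$ *elementary* if it asserts that
$$B+\sum_\alpha Y_\alpha\Delta_\alpha-\sum_\alpha\Lambda_\alpha Y_\alpha-\sum_{\alpha,\beta}Y_\alpha\Gamma_{\alpha\beta}Y_\beta\tag{3.1}$$
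is nonnegative at a prescribed set of positions. The coefficients are integer matrices.

Our unknowns are four matrices $H,U,V,Z$ with entries in $[0,1]$. Their rows and columns are indexed by $\{-N,\dots,2N\}$. We require $H$ to be constant along diagonals, say $H_{a,b}=h_{b-a}$, and we impose
$$h_s=0\ \ (s>N+1),\qquad U\le H,\qquad V\le H,\tag{3.2}$$
$$\omega H_{0,1}-1\ge0.\tag{3.3}$$
For $1\le s\le N$ and $0\le t<N$, we also impose
$$2U_{-s,0}\ge(H^2)_{-s,s},\qquad 2V_{0,s}\ge(H^2)_{-s,s},\tag{3.4}$$
$$2Z_{t+1-s,\,t+s}\ge(UV)_{t-s,\,t+s},\tag{3.5}$$
$$(UH)_{t+1-s,\,t+1+s}\ge Z_{t+1-s,\,t+s},\qquad(HV)_{t+1-s,\,t+1+s}\ge Z_{t+1-s,\,t+s},\tag{3.6}$$
$$H_{N-s,\,N+1}\ge U_{N-s,\,N}.\tag{3.7}$$

These conditions form a bounded number of elementary families, with coefficients at most $\omega$ in absolute value. Indeed, each linear term reaches the required position by a selection of rows or a selection of columns, that is, by one-sided multiplication by a zero-one matrix. For example, $H_{a+1,b+1}=H_{a,b}$ is a pair of inequalities at position $(a+1,b)$.

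**Lemma 1:** Every solution of this system has $h_{N+1}>0$. Some solution has $h_{N+1}=\eta$.

**Proof:** Write $u(s,t)=U_{t-s,t}$, $v(s,t)=V_{t,t+s}$, and $z(s,t)=Z_{t+1-s,t+s}$.

Given a solution, let $s$ be the largest index with $h_s>0$. By (3.3), $s\ge1$. Suppose that $s\le N$. By (3.2), the matrices $H,U,V$ vanish at every position $(a,b)$ with $b-a>s$. Thus only the middle index $t$ contributes to entry $(t-s,t+s)$ of a product of two of them. Conditions (3.4)–(3.6) give $u(s,0),v(s,0)\ge h_s^2/2$ and
$$2h_s\min\{u(s,t+1),v(s,t+1)\}\ge u(s,t)v(s,t).$$
By induction $u(s,N)>0$. Then (3.7) gives $h_{s+1}>0$, a contradiction. Hence $s=N+1$.

For the second assertion, put $h_1=1/\omega$ and, for $1\le s\le N$,
$$h_{s+1}=h_s^{1+2^N},\qquad u(s,t)=v(s,t)=h_s^{1+2^t},\qquad z(s,t)=h_s^{2+2^{t+1}}.$$
Here $0\le t\le N$ for $u$ and $v$, and $0\le t<N$ for $z$. Set all other entries to zero. Then $h_{N+1}=\eta$, and (3.2), (3.3), (3.7) hold. In (3.6), the middle term alone equals $z(s,t)$.

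Each remaining term in (3.4) or (3.5) has a factor from a diagonal beyond the $s$th. Since the entries of $H$ are at most $1/2$ and those of $U,V$ are at most $1/4$,
$$(H^2)_{-s,s}\le h_s^2+\sum_{i\ge1}h_{s+i}\le h_s^2+2h_s^3\le2h_s^2,$$
$$(UV)_{t-s,t+s}\le z(s,t)+\tfrac12\sum_{i\ge1}h_{s+i}^2\le z(s,t)+h_{s+1}^2\le2z(s,t).$$
These are (3.4) and (3.5). $\square$

### B. Passage to a Change of Basis

For square matrices of a common size, put
$$S(Y)=\begin{pmatrix}I&Y\\0&I\end{pmatrix},\qquad R=\begin{pmatrix}\Lambda&B\\ \Gamma&\Delta\end{pmatrix},\qquad Q(Y)=B+Y\Delta-\Lambda Y-Y\Gamma Y.$$
Then
$$S(Y)\,R\,S(Y)^{-1}=\begin{pmatrix}\Lambda+Y\Gamma&Q(Y)\\ \Gamma&\Delta-\Gamma Y\end{pmatrix}.\tag{3.8}$$

**Proposition 1:** There are an integer matrix $R$ of size $m=O(N)$, with entries $O(\omega N^2)$, and a zero-one matrix $K$ of size $m/2$, such that the following hold with $G=S(K)$.

a) No $Y$ with $0\le Y\le K$ makes (3.8) nonnegative.

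b) There are an $(m+1)\times m$ zero-one matrix $\hat S$ with no zero row, and nonnegative integer matrices $\hat G,\hat R$, such that $G=\hat G\hat S$ and $\hat SR=\hat R\hat S$.

c) Some $Y^*\ge0$ makes (3.8) nonnegative, and $K-Y^*$ is nonnegative except for one entry equal to $-\eta$.

**Proof:** We transform the system of Lemma 1 in four steps.

*Step 1: Signs.* Call (3.1) *normalized* if $\Lambda_\alpha\ge0$, $\Gamma_{\alpha\beta}\ge0$, and $\Delta_\alpha\ge\sum_\beta\Gamma_{\alpha\beta}J$ for all indices.

Rename $H,U,V,Z$ as $Y_1,\dots,Y_4$. Add unknowns $Y_5,\dots,Y_8$ and the families
$$Y_\alpha+Y_{\alpha+4}-J\ge0,\qquad J-Y_\alpha-Y_{\alpha+4}\ge0\qquad(1\le\alpha\le4).$$
These are normalized if we use identity matrices as right coefficients in the first and as left coefficients in the second.

In each original family, split every $\Lambda_\alpha$ and $\Gamma_{\alpha\beta}$ into positive and negative parts. In each term that carries a negative part, replace the rightmost unknown $Y_\beta$ by $J-Y_{\beta+4}$. All left and middle coefficients are now nonnegative. Next add a sufficiently large integer multiple of
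$$\sum_{\alpha\le4}(Y_\alpha+Y_{\alpha+4}-J)J.$$
A multiple of size $O(\omega N)$ normalizes the family. Neither operation changes the value of (3.1) when $Y_{\alpha+4}=J-Y_\alpha$.

*Step 2: One unknown.* Let $W$ be a $9\times9$ block matrix with entries in $[0,1]$ and block indices $0,\dots,8$. Store $Y_\alpha$ in both $W_{0\alpha}$ and $W_{\alpha0}$.

A normalized expression (3.1) is block $(0,0)$ of $Q(W)$ under the following placement: its constant in block $(0,0)$ of $B$, the matrix $\Lambda_\alpha$ in block $(0,\alpha)$ of $\Lambda$, the matrix $\Gamma_{\alpha\beta}$ in block $(\alpha,\beta)$ of $\Gamma$, and $\Delta_\alpha$ in every block of row $\alpha$ of $\Delta$. Unspecified blocks are zero.

The equalities $W_{0\alpha}=W_{\alpha0}$ can be imposed in the same form. Indeed, $W_{\alpha\beta}-W_{\alpha'\beta'}$ is block $(\alpha,\beta')$ of $Q(W)$ when the only nonzero coefficient blocks are identities at $(\beta,\beta')$ in $\Delta$ and at $(\alpha,\alpha')$ in $\Lambda$.

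Wherever no constraint is wanted, make the entry of $B$ large enough that the inequality always holds. Size $O(\omega N^2)$ suffices. We obtain a bounded number $r\ge2$ of matrix inequalities $Q_g(W)\ge0$. Their coefficients satisfy $\Lambda_g,\Gamma_g\ge0$ and $\Delta_g\ge\Gamma_gJ$.

*Step 3: One inequality.* Form $r\times r$ block matrices $B,\Lambda,\Gamma,\Delta$ whose $g$th diagonal blocks are the coefficients of $Q_g$. Put identities in the blocks $(g,g+1)$ of $\Lambda$ and $\Delta$, with indices modulo $r$, and zeros elsewhere. Let $K^+=\operatorname{diag}(J,\dots,J)$.

If $0\le Y\le K^+$, then $Y=\operatorname{diag}(W_1,\dots,W_r)$, and the three blocks of (3.8) other than $Q(Y)$ are nonnegative. The only blocks of $Q(Y)$ that can be nonzero are $Q_g(W_g)$ and $W_g-W_{g+1}$. Hence $Q(Y)\ge0$ exactly when all the $W_g$ coincide and encode a solution of the original system.

Obtain $K$ from $K^+$ by putting a zero at one position that stores $h_{N+1}$. Lemma 1 now gives a) and c).

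The choice $H=U=V=Z=0$ violates only (3.3). It therefore gives a zero-one matrix $Y^\circ\le K$ for which (3.8) has exactly one negative entry, say $Q(Y^\circ)_{ab}=-1$.

*Step 4: The extra row.* Adjoin a zero row and a zero column, both labelled $*$, to $K$ and to the four coefficient matrices. Increase $B_{ab}$ by one, and set
$$K_{*b}=\Lambda_{a*}=B_{a*}=\Delta_{b*}=\Delta_{**}=1,\qquad B_{**}=-1.$$
Extend $Y$ by $Y_{*b}=y$ and zeros. Among the old entries of $Q(Y)$, only $(a,b)$ changes, and it increases by $1-y$. For old indices $i$, the new entries are
$$Q(Y)_{i*}=B_{i*}+Y_{ib},\qquad Q(Y)_{*i}=y(\Delta-\Gamma Y)_{bi},\qquad Q(Y)_{**}=y-1.$$
Thus $Y\le K$ and $Q(Y)\ge0$ force $y=1$, so a) still holds. Extend $Y^*$ and $Y^\circ$ with $y=1$. Then c) still holds, and $Y^\circ$ still produces just the one negative entry.

Let $e_i$ and $f_i$ be the unit row vectors of the first and second halves of $\mathbb R^m$. The rows of $S(Y^\circ)$ are the vectors $s_i=e_i+\sum_lY^\circ_{il}f_l$ and the vectors $f_i$. Form $\hat S$ by adding the row
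$$s'=e_*+f_*=s_*-f_b+f_*.$$

By (3.8), the image under $R$ of each old row is an integer combination of old rows. All coefficients are nonnegative, except that $s_aR$ has coefficient $-1$ on $f_b$. That combination has coefficient $1$ on $s_*$ and at least $1$ on $f_*$, so using $s'$ removes the negative coefficient. Also $s'R=-f_*+f_*=0$. This defines $\hat R$. Finally, $G=S(K-Y^\circ)S(Y^\circ)$ defines $\hat G$, and b) follows. $\square$

The relation $s'+f_b=s_*+f_*$ is the one behind the familiar matrix of rank three and nonnegative rank four [2].

## IV. SEPARATION OF BLOCK PROBABILITIES

Implied constants in this section depend only on $|A|$. We use a bound of Jeronimo and Perrucci.

**Fact 3** [7]: Let an integer polynomial in $p$ variables have degree $d$ and coefficients of bit size at most $b$. If it is positive on the simplex $\{\xi\ge0:\sum_i\xi_i\le1\}$, then its minimum there is at least $2^{-(b+1)d^{p+1}}d^{-(p+1)d^{p+1}}$.

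Block probabilities are polynomials whose degree grows with the block length. Applying Fact 3 to them directly would lose a logarithmic factor in the second exponent. We keep the degree bounded by using an invariant subspace as a witness of equality, as in the equivalence test for probabilistic automata [14].

**Proposition 2:** Let $k,q\ge2$, $\mu\in\mathcal R(k,q)$, and $j<\operatorname{ord}(\mu)$. There is $\gamma\ge q^{-2^{O(k^2)}}$ such that every $j$-state transition function $T'$ and probability vector $\pi'$ satisfy
$$\max_{x\in A^{2k}}|\mu(x)-\pi'T'_x\mathbf 1|\ge\gamma.$$

**Proof:** Let $(\pi,T)$ be the rational representation of $\mu$. Put $v=(\pi,-\pi')$ and $M_a=T_a\oplus T'_a$. Write each entry of $\pi'$ and $T'$ as the square of a real unknown, and let $\Pi$ be an unknown square matrix of size $k+j$. Consider the equations
$$\pi'\mathbf 1=1,\quad\sum_aT'_a\mathbf 1=\mathbf 1,\quad v(I-\Pi)=0,\quad\Pi M_a(I-\Pi)=0\ \ (a\in A),\quad\Pi\mathbf 1=0.$$
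A real solution would give $vM_x=vM_x\Pi$ for every string $x$, by induction on its length. Then $vM_x\mathbf 1=0$ for all $x$, so $\mu\in F_j$. Hence there is no real solution.

The sum $\Phi$ of the squared residuals is therefore positive everywhere. It has degree at most eight and $p=O(k^2)$ variables. By Cramer's rule applied to $\pi$, its coefficients have numerators and a common denominator of bit size $k^{O(1)}\log q$. Replace the variables by $2p\xi_i-1$ and apply Fact 3. We obtain a number $\phi$ with $q^{-2^{O(k^2)}}\le\phi\le1$ such that
$$\Phi\ge\phi\quad\text{on }[-1,1]^p.\tag{4.1}$$
Define $\rho>0$ and $\gamma$ by
$$\rho^2=\frac{\phi}{4k(|A|+1)},\qquad\gamma=\rho\Bigl(\frac{\rho}{3k^2|A|}\Bigr)^{2k}.$$

Suppose that some $(\pi',T')$ violates the assertion. Summing over extensions gives $|vM_x\mathbf 1|\le|A|^{2k}\gamma$ for all strings of length at most $2k$.

Construct orthonormal row vectors, starting from $b_1=v/\|v\|$. Whenever some $b_iM_a$ is at distance greater than $\rho$ from the current span, add its normalized orthogonal component. The process ends with fewer than $2k$ vectors.

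We have $\|v\|\ge k^{-1/2}$ and $\|b_iM_a\|\le k$. By induction, $b_i$ is a combination of vectors $vM_x$, with $x$ of length less than $i$, whose coefficients have absolute sum at most $(3k^2/\rho)^i$. Hence $|b_i\mathbf 1|\le\rho$.

Let $\Pi$ be the orthogonal projection onto the final span. Its entries lie in $[-1,1]$, and the first three equations hold exactly. Therefore
$$\Phi=\sum_{i,a}\|b_iM_a(I-\Pi)\|^2+\sum_i(b_i\mathbf 1)^2\le2k(|A|+1)\rho^2<\phi,$$
contrary to (4.1). $\square$

## V. PROOFS OF PRINCIPAL RESULTS

**Proof of Theorem 1:** We first specify real matrices and then ask which nonnegative models they admit. This approach through invariant cones goes back to Heller [5].

Apply Proposition 1 with $\omega=\lfloor\sqrt q\rfloor$ and $N=\lfloor c_0j\rfloor$. Choose the absolute constant $c_0>0$ so that $j\ge3m+2$ for large $j$. Let $1/\delta$ be the least integer that is at least $2m^2$ and at least $1+\max_w\sum_{w'}|R_{ww'}|$. Then, for large $j$,
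$$m/\delta=O(\omega N^4),\qquad\text{so}\qquad m/\delta\le\omega j^5\le q.\tag{5.1}$$

*Step 1: A real representation.* Take *core* states $1,\dots,m$ and *cycle* states $o_0,\dots,o_l$, where $l=j-m-1\ge2m+1$. Put
$$T_0(o_i,o_{i+1})=\begin{cases}1-\delta(G\mathbf 1)_i,&1\le i\le m,\\ 1,&i=0\ \text{or}\ m<i<l,\end{cases}\qquad T_1(o_l,o_0)=1.$$
For $1\le w,w'\le m$, put
$$T_1(o_w,w')=\delta G_{ww'},\qquad T_1(w,w')=\delta R_{ww'},$$
$$T_1(w,o_{m+w})=\delta,\qquad T_1(w,o_{2m+1})=1-\delta-\delta(R\mathbf 1)_w.$$
All other entries, and the matrices of all other letters, are zero. The rows of $T_0+T_1$ sum to one, and only the block $\delta R$ can have negative entries. Let $E$ denote the core-to-cycle block of $T_1$.

We shall twice use the following change of representation. Suppose that $S\ge0$ has $m$ columns and no zero row, and that $G=G'S$ and $SR=R'S$. Put $\Theta=\operatorname{diag}(S\mathbf 1)$ and $\bar S=(\Theta^{-1}S)\oplus I$. Define $T'$ with one core state for each row of $S$, by replacing the blocks $\delta G$, $\delta R$, $E$ with
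$$\delta G'\Theta,\qquad\delta\Theta^{-1}R'\Theta,\qquad\Theta^{-1}SE.\tag{5.2}$$
Then $T'_a\bar S=\bar ST_a$ and $\bar S\mathbf 1=\mathbf 1$. In particular, the rows of $T'_0+T'_1$ sum to one. Each new core row puts mass at least $\delta$ on the cycle.

*Step 2: The source.* Apply (5.2) to the matrices of Proposition 1b). The result $\hat T$ is a transition function with $j+1$ states. Its denominators are at most $m/\delta\le q$.

Every state leads to $o_0$, so there is a unique stationary distribution $\hat\pi$. Let $\mu\in\mathcal R(j+1,q)$ be the resulting source. With $\pi=\hat\pi\bar S$, we have
$$\mu(x)=\pi T_x\mathbf 1,\qquad\pi(T_0+T_1)=\pi.$$

An excursion from $o_0$ enters the core at most once, so its mean length is at most $j+1/\delta\le2q$. With probability at least $1-\delta m^2\ge1/2$, it visits every cycle state. Thus
$$\pi(o_i)=\hat\pi(o_i)\ge\frac1{4q},\qquad0\le i\le l.\tag{5.3}$$

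*Step 3: The order is $j+1$.* Put $\bar G=G\oplus I$. We claim that each of the $j$ states $w$ has strings $x_w,y_w$ and numbers $\alpha_w,\beta_w>0$ such that

- $\pi T_{x_w}$ is $\alpha_w$ times row $w$ of $\bar G$;
- $T_{y_w}\mathbf 1$ is $\beta_w$ times the unit column at $w$.

The matrix $T_0$ vanishes on core rows and core columns. Hence $T_{010}$ has a single nonzero entry, a one at $(o_{l-1},o_1)$.

By (5.3), the string $010$ serves as $x_{o_1}$. Appending zeros gives strings for $o_2,\dots,o_l$. Appending a one to $x_{o_l}$ gives $x_{o_0}$, and appending a one to $x_{o_w}$ gives $x_w$ for a core state $w$.

Similarly, $010$ serves as $y_{o_{l-1}}$. Prefixing zeros gives strings for $o_{l-2},\dots,o_0$. Prefixing a one to $y_{o_0}$ gives $y_{o_l}$, and prefixing a one to $y_{o_{m+w}}$ gives $y_w$. This proves the claim.

Suppose that $\mu\in F_j$, and write $\mu(x)=\pi'T'_x\mathbf 1$ with nonnegative matrices of size $j$. Let $P$ have rows $\alpha_w^{-1}\pi'T'_{x_w}$, and let $S$ have columns $\beta_w^{-1}T'_{y_w}\mathbf 1$. Both matrices are square and nonnegative. Computing $\mu(x_wy_{w'})$ and $\mu(x_w1y_{w'})$ in the two representations gives
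$$PS=\bar G,\qquad PT'_1S=\bar GT_1.$$
Since $\bar G$ is invertible, $ST_1S^{-1}=T'_1\ge0$.

By Lemma A.1, a permutation and positive rescaling of the rows turns $S$ into $S(Y)\oplus I$ with $0\le Y\le K$. These operations preserve the nonnegativity of $ST_1S^{-1}$. Its core block is then $\delta S(Y)RS(Y)^{-1}$, which contradicts Proposition 1a). Hence $\operatorname{ord}(\mu)=j+1$.

*Step 4: A nearby source with $j$ states.* Apply (5.2) with $S=S(Y^*)$, $G'=S(K-Y^*)$, and $R'=SRS^{-1}$. Call the result $T^*$, and put $\pi^*=\pi\bar S^{-1}$. Then
$$\mu(x)=\pi^*T^*_x\mathbf 1,\qquad\pi^*\mathbf 1=1,\qquad\pi^*(T^*_0+T^*_1)=\pi^*.$$
The only negative entry of $T^*$ equals $-\delta\eta$ and lies in the cycle-to-core block. For large $j$ we have $\eta\le1/(96q^2)$.

On the cycle, $\pi^*$ agrees with $\pi$. Its core part $\zeta$ satisfies $\zeta=\chi+\zeta M$, where $M\ge0$ is the core block of $T^*_1$ and
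$$\chi_w=\delta\,\Theta_{ww}\sum_{i=1}^m\pi(o_i)G'_{iw}\ge\delta\Bigl(\frac1{4q}-\eta\Bigr)\ge\frac1{8q^2}.$$
Here we used $G'_{ww}=1$, $\Theta_{ww}\ge1$, (5.1), and (5.3). The row sums of $M$ are at most $1-\delta$, so $\zeta=\chi\sum_{t\ge0}M^t\ge\chi$. Every entry of $\pi^*$ is therefore at least $1/(8q^2)$.

Put $\theta=48q^2\eta\le1/2$ and
$$\tilde T_a=(1-\theta)T^*_a+\frac\theta2\,\mathbf 1\pi^*,\qquad a=0,1.$$
The added entries are at least $3\eta$. Thus $\tilde T_a$ is positive and dominates $(1-\theta)|T^*_a|$. The sum $\tilde T_0+\tilde T_1$ is stochastic and has stationary distribution $\pi^*$. So $\nu(x)=\pi^*\tilde T_x\mathbf 1$ defines an ergodic binary member of $F_j$, and
$$\mu(x)\le(1-\theta)^{-n}\nu(x)\le2^{2\theta n}\nu(x),\qquad x\in A^n.$$

Finally, $2\theta\le96q^2\omega^{-2^{N^2}}\le q^{-2^{cj^2}}$ for $c=c_0^2/2$ and all large $j$. This proves (2.2). The upper bound in a) follows by taking $\lambda=\nu$ in the definition of the distance, and positivity follows from Fact 2. Part b) follows because $\mu(x)\le2\nu(x)$ when $n\le1/\epsilon$. $\square$

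**Proof of Theorem 2:** Fact 1 gives $1\le\sum_{y\in A^n}\tau_i(y)\le n^{\kappa_i}$ for $n\ge2$. Hence
$$\tfrac18n^{-2\kappa_i}\tau_i(x)\le2^{-L_i(x)}\le\tau_i(x),\qquad\sum_{x\in A^n}2^{-L_i(x)}\le n^{-\kappa_i}.\tag{5.4}$$
The overestimation argument of [8] now gives, for every $\nu\in F_j$,
$$\nu[\hat k_n>j]\le\sum_{i>j}\nu[L_i<L_j]\le8\sum_{i>j}n^{2\kappa_j-\kappa_i}\le n^{-2}.\tag{5.5}$$
In particular, $\hat k_n$ is cautious.

Fix $\mu\in\mathcal R(k,q)$ and $j<\operatorname{ord}(\mu)$, and take $\gamma$ from Proposition 2. With the empirical frequencies $f_n$ of Lemma A.2, let
$$E_n=\Bigl\{x\in A^n:\max_{y\in A^{2k}}|f_n(y)-\mu(y)|\le\gamma/2\Bigr\}.$$

Consider a model in $F_j$ with transition function $T'$ and empirical state distribution $\bar\pi$. Proposition 2 applies to every possible value of $\bar\pi$. So $X^n\in E_n$ forces $|f_n(y)-\bar\pi T'_y\mathbf 1|\ge\gamma/2$ for some $y$, an event controlled by (A.1).

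Under $\mu$, write $T=\sum_aT_a$. Uniqueness of $\pi$ makes $I-T+\mathbf 1\pi$ invertible, and
$$\bar\pi-\pi=\bar\pi(I-T)(I-T+\mathbf 1\pi)^{-1}.$$
By Cramer's rule, the entries of the inverse are bounded in absolute value by some $b=q^{k^{O(1)}}$. Apply (A.1) with deviation $\gamma/4$, and (A.2) with deviation $\gamma/(8k^2b)$. Outside the exceptional events, and once $n-2k\ge8k^2b/\gamma$, we have $\|\bar\pi-\pi\|_1\le\gamma/4$ and hence $X^n\in E_n$.

Union bounds therefore give a number $\sigma\ge q^{-2^{O(k^2)}}$ such that, for all $n\ge\sigma^{-2}$,
$$\mu(E_n^c)\le2^{-\sigma n},\qquad\sup_{\nu\in F_j}\nu(E_n)\le2^{-\sigma n}.$$
By Fact 1,
$$\Pr\bigl[\tau_j(X^n)\ge2^{-\sigma n/2}\mu(X^n)\bigr]\le\mu(E_n^c)+2^{\sigma n/2}\sum_{x\in E_n}\tau_j(x)\le2^{-\sigma n}+j|A|n^{j^2|A|}2^{-\sigma n/2}.\tag{5.6}$$
The right side is summable in $n$. The Borel–Cantelli lemma and Fact 2 give $D(\mu\|F_j)\ge\sigma/2$, which proves a).

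For b), let $r=\operatorname{ord}(\mu)$. Overestimation has probability at most $n^{-2}$ by (5.5). If $\hat k_n<r$, then (5.4) gives
$$\tau_{r-1}(X^n)\ge\tfrac18n^{-2\kappa_r}\mu(X^n).$$
Take $C$ large enough and $n\ge q^{2^{Ck^2}}$. Then $\tfrac18n^{-2\kappa_r}\ge2^{-\sigma n/2}$, and the right side of (5.6), with $j=r-1$, is at most $n^{-2}$. This proves b). $\square$

## APPENDIX

**Lemma A.1:** Let $P,S$ be nonnegative square matrices with
$$PS=\begin{pmatrix}I&K\\0&I\end{pmatrix},$$
where $K$ may be rectangular. After a permutation and positive rescaling of its rows, $S$ has the same block form, with an upper right block $Y$ satisfying $0\le Y\le K$.

**Proof:** Row $w$ of the product is a nonnegative combination of rows of $S$. So some row of $S$ is positive at $w$ and vanishes wherever row $w$ of the product vanishes.

If $w$ is in the second block, this row is a multiple of the unit vector at $w$. If $w$ is in the first block, its only nonzero coordinate in that block is $w$. The rows chosen for different $w$ are therefore distinct, and they exhaust $S$.

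Reorder and rescale them, making the inverse changes to the columns of $P$. Then $S$ has the stated form with $Y\ge0$. The upper right block of $P$ is $K-Y$, so $Y\le K$. $\square$

**Lemma A.2:** Consider any finite-state model with transition function $(T_a)$, and put $T=\sum_aT_a$. Let $u_t$ be the state entered when $X_t$ is emitted. Let $n'=n-2k\ge1$, and let $\bar\pi$ be the empirical distribution of $u_1,\dots,u_{n'}$. For $y\in A^{2k}$, let $f_n(y)$ be the fraction of times $1\le t\le n'$ at which $X_{t+1}\cdots X_{t+2k}=y$. Then, for every $\xi>0$ and every state $u$,
$$\Pr\bigl[|f_n(y)-\bar\pi T_y\mathbf 1|\ge\xi\bigr]\le4k\exp\bigl(-\xi^2n'/(8k^2)\bigr),\tag{A.1}$$
$$\Pr\bigl[|(\bar\pi-\bar\pi T)_u|\ge\xi+1/n'\bigr]\le2\exp(-\xi^2n'/2).\tag{A.2}$$

**Proof:** The difference in (A.1) is the average of
$$1\{X_{t+1}\cdots X_{t+2k}=y\}-(T_y\mathbf 1)_{u_t}.$$
Along each residue class of $t$ modulo $2k$, these terms are martingale differences bounded by one. Apply Azuma's inequality to each class with deviation $\xi n'/(2k)$, and add the bounds.

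The quantity in (A.2) is within $1/n'$ of the average of the martingale differences $1\{u_{t+1}=u\}-T(u_t,u)$. Azuma's inequality applies again. $\square$
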